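\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,times,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ta}{\mathcal{T}_{\rm asy}}
\newcommand{\Ts}{\mathcal{T}_{\rm syn}}

\title{The Exact Speedup of Asynchronous over Synchronous\\ Variance Reduction for Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, how much asynchrony can accelerate non-convex finite-sum optimization with local data. There are $n$ workers, each holds one $L$-smooth component, and worker $i$ needs time $\tau_i$ for a gradient. We prove that the optimal time for a synchronous algorithm to find an $\epsilon$-stationary point is $\Theta(\tau_{\max}+\bar\tau L\Delta_f/\epsilon^2)$, where $\bar\tau$ is the mean delay and $\Delta_f$ is the initial gap. For asynchronous algorithms it is $\Theta(\tau_{\max}+\tau_* L\Delta_f/\epsilon^2)$, with an explicit $\tau_*\le\bar\tau$. When $\tau_i=\lfloor n/i\rfloor$, the largest delay is $n$, the mean is $\Theta(\log n)$, and $\tau_*=\Theta(\sqrt{\log\log n})$. Thus an asynchronous method can beat \emph{every} synchronous method by a factor $\Theta(\log n/\sqrt{\log\log n})$, and we show that no delays give a larger factor. We also find the optimal asynchronous time when each worker holds any number of components. The lower bounds hold for all randomized algorithms.
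\end{abstract}

\section{Introduction}
Asynchronous methods let fast workers continue while slow workers are still computing \cite{hogwild,agarwal,lian}. Huo and Huang \cite{huo} combined this idea with the variance reduced gradient of \cite{svrg,reddi}, and obtained an $O(1/T)$ rate for non-convex sums of smooth functions. Their distributed method attaches a delay $\tau_i$ to each sample, but their analysis replaces all these delays by one upper bound. This leaves two questions. Which function of $\tau_1,\dots,\tau_n$ determines the running time? And is the best asynchronous method faster than the best synchronous one?

Much has been learned since then. The serial complexity is $\Theta(n+\sqrt nL\Delta_f/\epsilon^2)$, with upper bounds in \cite{spider,page} and a lower bound for individually smooth components in \cite{peng}. A uniform bound on the delay enters this rate additively \cite{jiang}. If every worker can access every sample, Freya PAGE has optimal running time with up to $\sqrt n$ workers \cite{freya}. With local data and exact gradients, the known minimax time is $\tau_{\max}L\Delta_f/\epsilon^2$ \cite{tyurin}; see also \cite{ringleader,bridging}. That lower bound restricts only the smoothness of the average, so it does not apply under the assumption of \cite{huo} that each component is smooth.

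These results do not show that asynchrony is necessary. Asynchronous SGD beats minibatch SGD \cite{mishchenko}, but this compares two particular methods. The optimal methods of \cite{tyurin,freya} proceed in rounds and discard unfinished work, and plain synchronous SGD on the fastest workers is optimal up to a logarithm when the data are shared \cite{begunov}. We know of no earlier result for non-convex finite sums in which asynchrony beats all round-based algorithms by more than a constant.

In this paper, we answer both questions in the fixed computation model of \cite{tyurin}. Our contributions are the following.
\begin{itemize}
\item We determine the optimal asynchronous time, up to a universal constant, for all worker speeds and all partitions of the samples (Theorems \ref{thm:au} and \ref{thm:al}). The algorithm evaluates gradients along a forecast of its own future iterates.
\item With one component per worker, we show that the optimal synchronous time is governed by the mean delay (Theorems \ref{thm:su} and \ref{thm:sl}). The lower bound allows partial participation, timeouts, local steps and arbitrary reuse of old gradients.
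\item We deduce that in this setting the largest possible speedup of asynchronous over synchronous optimization is $\Theta(\log n/\sqrt{\log\log n})$ (Corollary \ref{cor}).
\end{itemize}

Several ingredients come from earlier work. Linear prediction of the iterate is used in pipelined training \cite{kosson}, and our correction term is a form of error feedback \cite{stich}. Sampled gradient differences come from \cite{sarah,spider}, and randomized telescoping from \cite{rhee}. Lemma \ref{lem:forecast}(a) is a discrete version of a classical square function estimate \cite{stein}. Our lower bounds use the hidden chains and random rotations of \cite{carmon,woodworth}, and the splitting of odd and even links from \cite{arjevani}. The new steps are the analysis across delay scales and the hard instance that matches it.

\section{Notation}
We study the problem
\begin{equation}
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
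\end{equation}
starting from $x_0=0$. Time is counted in integer ticks. The letters $c,C$ denote positive universal constants that may change from line to line.

\begin{assumption}\label{ass}
The problem and the workers satisfy the conditions below.
\begin{itemize}
\item \textbf{Lipschitz Gradient:} $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for all $i,x,y$.
\item \textbf{Bounded Gap:} $f(0)-\inf f\le\Delta_f$.
\item \textbf{Local Data:} The samples $1,\dots,n$ are partitioned among the workers. The worker that owns sample $i$ owns $m_i$ samples in total.
\item \textbf{Delay:} A job $(i,x)$ occupies the owner of $i$ for $\tau_i\in\{1,2,\dots\}$ ticks and returns $f_i(x)$ and $\nabla f_i(x)$. Samples on the same worker have the same $\tau_i$.
\end{itemize}
\end{assumption}

All parameters are known, jobs may be cancelled, and communication and server computation are free. An \emph{asynchronous} algorithm may start jobs at any tick, as an arbitrary randomized function of the replies received so far.

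A \emph{synchronous} algorithm proceeds in rounds. At the start of a round the server, knowing all earlier replies, chooses the length of the round and a program for each worker. A worker may run several jobs and adapt them to its own replies. There is no communication inside a round, and a job unfinished at its end is lost.

Let $\Ta$ and $\Ts$ be the least times in which an algorithm of each kind can output a point with $\|\nabla f(x)\|\le\epsilon$, with probability at least $2/3$, on every instance in every dimension.

We sort the samples into classes by delay. For $g=0,1,\dots$ let
\begin{equation}
S_g=\{i:2^g\le\tau_i<2^{g+1}\},\qquad A_g=\frac{2^g|S_g|}{n},\qquad A_\infty=\max_gA_g .
\end{equation}
A \emph{run} is a set of consecutive indices $g$, and its \emph{energy} is the sum of $A_g^2$ over the run. The \emph{effective delay} $\tau_*$ is defined by
\begin{equation}\label{eq:taustar}
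\tau_*^2=\max\left\{Q:\begin{array}{l}\text{for some $K\ge1$ there are $4^{K-1}$ disjoint runs,}\\ \text{each of length at most $K$ and energy at least $Q$}\end{array}\right\}.
\end{equation}
We also write
\begin{equation}
\bar\tau=\frac1n\sum_i\tau_i,\qquad V=\frac1n\Big(\sum_i m_i^2\tau_i^2\Big)^{1/2},\qquad T_0=\max_im_i\tau_i .
\end{equation}
Here $T_0$ is the time for one full gradient. The identity $\sum_g2^{-g}A_g=1$ and the choice $K=1$ give the first two of the inequalities
\begin{equation}\label{eq:order}
\tfrac12\le A_\infty\le\tau_*\le\sum_gA_g\le\bar\tau\le2\sum_gA_g ,
\end{equation}
and the others are immediate.

Both of our algorithms update $x_{t+1}=x_t-\eta v_t$. We set $x_t=x_0$ for $t<0$, and for a horizon $T$ we write $X=\sum_{t=0}^{T-1}\|x_{t+1}-x_t\|^2$. The \emph{forecasts} of $x_t$ are
\begin{equation}
\hat x^0_t=x_t,\qquad \hat x^h_t=2x_{t-2^h}-x_{t-2^{h+1}}\quad(h\ge1).
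\end{equation}
For $h\ge1$, the point $\hat x_t^h$ is known $2^h$ iterations before $x_t$.

\section{Optimal Variance Reduction for Asynchronous Computation}
In this section we give an asynchronous method, and show that it is optimal for every partition and all delays.

\subsection{Algorithm Description}
Let $F_g=\frac1n\sum_{i\in S_g}f_i$ and $D_g=2^{g+6}$. Class $g$ works on three sequences,
\begin{equation}
z^{g,1}_t=\hat x^{g+6}_t,\qquad z^{g,2}_t=x_{t-D_g},\qquad z^{g,3}_t=\hat x^{g+6}_{t-D_g},
\end{equation}
all of which are known $D_g$ iterations in advance. We would like to move along
\begin{equation}
u_t=\sum_g\Big(\nabla F_g(z_t^{g,1})+\nabla F_g(z_t^{g,2})-\nabla F_g(z_t^{g,3})\Big).
\end{equation}
The first term is the gradient at the forecast. The other two add back the error that the forecast made $D_g$ iterations earlier.

A slow worker cannot evaluate every point of a sequence $z$, so it \emph{tracks} the sequence by sampling. Cut time into windows $[k\ell,(k+1)\ell)$. For window $k$, a worker with $m$ samples runs three jobs. It takes its next sample in cyclic order and evaluates it at $z_{k\ell}$. It then draws one of its samples $i_k$ and a time $\theta_k$ in the window, uniformly and independently, and evaluates $f_{i_k}$ at $z_{\theta_k}$ and $z_{\theta_k+1}$. Let $\sigma_i(t)\le t$ be the start of the latest window in which $i$ had its cyclic turn, or $0$ if there is none. The estimate of $\nabla f_i(z_t)$ is
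\begin{equation}\label{eq:track}
Y_{i,t}[z]=\nabla f_i(z_{\sigma_i(t)})+m\ell\sum_{k:\ i_k=i,\ \sigma_i(t)\le\theta_k<t}\big(\nabla f_i(z_{\theta_k+1})-\nabla f_i(z_{\theta_k})\big).
\end{equation}
Workers of class $g$ use windows of length $\ell_g=D_g/2$, with independent draws for the three sequences. The update direction is
\begin{equation}\label{eq:v}
v_t=\frac1n\sum_g\sum_{i\in S_g}\Big(Y_{i,t}[z^{g,1}]+Y_{i,t}[z^{g,2}]-Y_{i,t}[z^{g,3}]\Big).
\end{equation}

\begin{algorithm}[h]
\caption{Asy-Forecast}\label{alg:a}
\begin{algorithmic}
\STATE Compute $\nabla f_i(x_0)$ for all $i$.
\FOR{$t=0,1,\dots,T-1$, one iteration per tick}
\STATE For each $g$ such that $\ell_g$ divides $t$, give every worker of class $g$ its nine jobs for the window $[t+\ell_g,t+2\ell_g)$.
\STATE Form $v_t$ by (\ref{eq:v}) and update $x_{t+1}\leftarrow x_t-\eta v_t$.
\ENDFOR
\STATE Output a uniformly random point of $x_0,\dots,x_{T-1}$.
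\end{algorithmic}
\end{algorithm}

The points sent at tick $t$ depend only on $x_0,\dots,x_t$. Nine jobs take less than $18\cdot2^g<\ell_g$ ticks, so the replies arrive before they are needed. In the first window all points equal $x_0$, and no job is needed. Hence Algorithm \ref{alg:a} takes $T_0+T$ ticks. Its iterates are unchanged if jobs finish early, even in a way that depends on the sample.

\subsection{Convergence Analysis}
A standard descent argument reduces the analysis to a bound on the total error of $v_t$.

\begin{lemma}\label{lem:descent}
Suppose $\Lambda\ge1$, $\eta=1/(2\Lambda L)$ and $\sum_{t<T}\E\|v_t-\nabla f(x_t)\|^2\le\Lambda^2L^2\,\E X$. Then $\sum_{t<T}\E\|\nabla f(x_t)\|^2\le4\Lambda L\Delta_f$.
\end{lemma}

The error has a sampling part and a forecasting part.

\begin{lemma}\label{lem:track}
Algorithm \ref{alg:a} satisfies $\sum_{t<T}\E\|v_t-u_t\|^2\le CV^2L^2\,\E X$.
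\end{lemma}

\begin{lemma}\label{lem:forecast}
For every sequence $x_0,\dots,x_T$,
\[
\text{\rm(a)}\ \ \sum_{h\ge0}4^{-h}\sum_{t<T}\|x_t-\hat x_t^h\|^2\le CX,\qquad\quad
\text{\rm(b)}\ \ \sum_{t<T}\|u_t-\nabla f(x_t)\|^2\le C\tau_*^2L^2X .
\]
\end{lemma}

The triangle inequality over the classes would give (b) with $\bar\tau$ in place of $\tau_*$. We gain for two reasons. By (a), a path cannot be hard to forecast at all time scales at once. In addition, the correction term removes the slowly varying part of each forecast error, so classes with very different delays make nearly orthogonal errors.

\begin{theorem}\label{thm:au}
Under Assumption \ref{ass}, Algorithm \ref{alg:a} with $\eta=c/(L(\tau_*+V))$ satisfies
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2\le\frac{C(\tau_*+V)L\Delta_f}{T}.
\end{equation}
Consequently $\Ta\le C\big(T_0+(\tau_*+V)L\Delta_f/\epsilon^2\big)$.
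\end{theorem}

\begin{theorem}\label{thm:al}
For every partition, all delays and $\epsilon^2\le cL\Delta_f$,
\begin{equation}
\Ta\ge c\Big(T_0+(\tau_*+V)\frac{L\Delta_f}{\epsilon^2}\Big).
\end{equation}
\end{theorem}

The hard instance explains the form of (\ref{eq:taustar}). Progress requires hidden directions, which we call keys. All classes in one run carry the same keys, so their gradients add up coherently. A class shows a key only at points that contain another hidden direction, a password, which is released shortly before the key is needed. This defeats forecasting. Smoothness allows $K$ classes to share a key when the gradient is spread over $4^{K-1}$ runs.

\section{Optimal Variance Reduction for Synchronous Computation}
In this section we find the best synchronous method when each worker holds one component, that is, $m_i=1$ and $T_0=\tau_{\max}$.

\subsection{Algorithm Description}
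Order the workers so that $\tau_1\ge\dots\ge\tau_n$. For $0\le g\le\log_2n$ let
\[
G_g=\{i:n2^{-g-1}<i\le n2^{-g}\},\qquad \tau^{(g)}=\max_{i\in G_g}\tau_i .
\]
A window of level $h$ is a set of iterations $[k2^h,(k+1)2^h)$. When $m=1$, the estimate (\ref{eq:track}) on a window uses only the jobs of that window. It never uses the difference across the last step of the window, so we skip those jobs. Let $Y^{g,h}_t[z]=\frac1n\sum_{i\in G_g}Y_{i,t}[z]$, computed with windows of level $h$ and fresh draws. Define
\[
Z^{g,g}_t=Y^{g,g}_t[\hat x^g],\qquad Z_t^{g,h}=Y_t^{g,h}[\hat x^h]-Y^{g,h}_t[\hat x^{h+1}]\quad(0\le h<g).
\]
All points needed for a window are known when it starts. For each $g$, each $h\le g$ and each window of level $h$, draw a coin that equals $1$ with probability $\alpha_{g,h}=2^{-3(g-h)/2}$ and $0$ otherwise. With $\chi_t^{g,h}$ denoting the coin of the window containing $t$, set
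\begin{equation}\label{eq:vs}
v_t=\sum_g\sum_{h=0}^g\frac{\chi_t^{g,h}}{\alpha_{g,h}}Z_t^{g,h}.
\end{equation}

\begin{algorithm}[h]
\caption{Syn-Forecast}\label{alg:s}
\begin{algorithmic}
\STATE Compute $\nabla f_i(x_0)$ for all $i$ in one round. This covers all windows that start at $0$.
\FOR{$t=0,1,\dots,T-1$}
\FOR{each pair $h\le g$ such that $2^h$ divides $t$}
\STATE Draw $\chi_t^{g,h}$. If it is $1$ and $t>0$, run a round of length $6\tau^{(g)}$ in which $G_g$ computes $Z^{g,h}$ on $[t,t+2^h)$.
\ENDFOR
\STATE Form $v_t$ by (\ref{eq:vs}) and update $x_{t+1}\leftarrow x_t-\eta v_t$.
\ENDFOR
\STATE Output a uniformly random point of $x_0,\dots,x_{T-1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:su}
Under Assumption \ref{ass} with all $m_i=1$, Algorithm \ref{alg:s} with $\eta=c/L$ has expected running time at most $\tau_{\max}+C\bar\tau T$, and
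\begin{equation}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2\le\frac{CL\Delta_f}{T}.
\end{equation}
Consequently $\Ts\le C(\tau_{\max}+\bar\tau L\Delta_f/\epsilon^2)$.
\end{theorem}

\begin{theorem}\label{thm:sl}
Suppose that no worker owns more than $2n/3$ samples and that $\epsilon^2\le cL\Delta_f$. Then
\begin{equation}
\Ts\ge c\Big(T_0+\bar\tau\,\frac{L\Delta_f}{\epsilon^2}\Big).
\end{equation}
\end{theorem}

\section{Speedup}
For $P$ workers with unit delay and $n/P$ samples each, $\tau_*=1$ and $V=\sqrt n/P$. Theorems \ref{thm:au} and \ref{thm:al} then give
\[
\Ta=\Theta\Big(\frac nP+\Big(1+\frac{\sqrt n}{P}\Big)\frac{L\Delta_f}{\epsilon^2}\Big).
\]
So at high accuracy the speedup is linear up to $\sqrt n$ workers and stops there, and $P=1$ recovers \cite{spider,page,peng}. For unequal delays, we obtain the comparison between the two kinds of algorithm.

\begin{corollary}\label{cor}
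Let all $m_i=1$, $n\ge16$ and $\epsilon^2\le cL\Delta_f$. For all delays,
\[
\Ts=\Theta\Big(\tau_{\max}+\bar\tau\frac{L\Delta_f}{\epsilon^2}\Big),\qquad
\Ta=\Theta\Big(\tau_{\max}+\tau_*\frac{L\Delta_f}{\epsilon^2}\Big),\qquad
\frac{\Ts}{\Ta}\le\frac{C\log n}{\sqrt{\log\log n}},
\]
and $A_\infty\le\tau_*\le CA_\infty\sqrt{\log\log n}$. If $\tau_i=\lfloor n/i\rfloor$, then $\tau_*=\Theta(\sqrt{\log\log n})$, and the bound on $\Ts/\Ta$ is attained up to a constant whenever $L\Delta_f/\epsilon^2\ge n$.
\end{corollary}

Table \ref{tab} evaluates the bounds for power-law delays. Both algorithms improve polynomially on waiting for the slowest worker. Asynchrony gives a further gain when many delay scales contribute comparably to the mean.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
$\tau_i=\lfloor(n/i)^\gamma\rfloor$ & Waiting for all workers & Optimal synchronous & Optimal asynchronous\\
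\midrule
$0<\gamma<1$ & $n^\gamma$ & $1$ & $1$\\
$\gamma=1$ & $n$ & $\log n$ & $\sqrt{\log\log n}$\\
$\gamma>1$ & $n^\gamma$ & $n^{\gamma-1}$ & $n^{\gamma-1}$\\
\bottomrule
\end{tabular}
\caption{Coefficient of $L\Delta_f/\epsilon^2$ in the running time, up to constants depending on $\gamma$.}\label{tab}
\end{table}

\section{Conclusion}
We found the optimal asynchronous time for non-convex sums of smooth functions with local data, and the optimal synchronous time with one component per worker. In the latter setting, asynchrony can gain an unbounded factor, and the largest such factor is of order $\log n/\sqrt{\log\log n}$. The results concern worst-case oracle time in unrestricted dimension, with known delay bounds and free communication. We have not optimized constants or server memory. The exact synchronous time for general partitions remains open.

\clearpage
\appendix

\section{Proof of Lemma \ref{lem:descent}}
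\begin{proof}
Smoothness of $f$ and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give
\[
f(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x_{t+1}-x_t\|^2+\frac\eta2\|v_t-\nabla f(x_t)\|^2 .
\]
Sum over $t<T$, take expectations and use the hypothesis. The coefficient of $\E X$ is $-L(\Lambda-\frac12-\frac\Lambda4)<0$. Hence $\frac\eta2\sum_{t<T}\E\|\nabla f(x_t)\|^2\le\Delta_f$.
\end{proof}

\section{Proof of Lemma \ref{lem:track}}
\begin{proof}
Fix a worker with $m$ samples and window length $\ell$, and one of its sequences $z$. Put
\[
\xi_{k,t}=m\ell\,\mathbf 1\{\sigma_{i_k}(t)\le\theta_k<t\}\big(\nabla f_{i_k}(z_{\theta_k+1})-\nabla f_{i_k}(z_{\theta_k})\big).
\]
The points of window $k$ are fixed before $(i_k,\theta_k)$ is drawn, and the times $\sigma_i(t)$ are deterministic. Let $\E_k$ denote expectation conditional on all earlier draws. With $i$ ranging over the samples of this worker, telescoping gives $\sum_k\E_k\xi_{k,t}=\sum_i(\nabla f_i(z_t)-\nabla f_i(z_{\sigma_i(t)}))$. Therefore
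\[
\sum_i\big(Y_{i,t}[z]-\nabla f_i(z_t)\big)=\sum_k(\xi_{k,t}-\E_k\xi_{k,t}).
\]
By smoothness,
\[
\E_k\|\xi_{k,t}\|^2\le m\ell L^2\sum_i\ \sum_{\theta\text{ in window }k}\mathbf 1\{\sigma_i(t)\le\theta<t\}\,\|z_{\theta+1}-z_\theta\|^2 .
\]
Since $t-\sigma_i(t)<m\ell$, each pair $(i,\theta)$ is counted for at most $m\ell$ values of $t$. Also $\sum_{\theta<T}\|z_{\theta+1}-z_\theta\|^2\le9X$. Hence
\begin{equation}\label{eq:var}
\sum_{t<T}\sum_k\E\|\xi_{k,t}-\E_k\xi_{k,t}\|^2\le9m(m\ell)^2L^2\,\E X .
\end{equation}
For fixed $t$, list the centered terms of all workers, sequences and windows in the order of their draws. They are martingale differences, so their second moments add. Sum (\ref{eq:var}) over workers and sequences, divide by $n^2$, and use $\ell\le32\tau_i$.
\end{proof}

\section{Proof of Lemma \ref{lem:forecast} and Theorem \ref{thm:au}}
\begin{proof}[Proof of Lemma \ref{lem:forecast}]
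Extend the sequence by $x_t=x_T$ for $t>T$, and define all quantities for $t\in\mathbb Z$ by the same formulas. The errors are then finitely supported, and it suffices to bound their norms in $\ell^2(\mathbb Z)$. We use the Fourier transform on $[-\pi,\pi]$, normalized to be an isometry.

(a) For $h\ge1$ and $D=2^h$ we have $x_t-\hat x_t^h=x_t-2x_{t-D}+x_{t-2D}$. This is obtained from the increments $x_{t+1}-x_t$ by a Fourier multiplier of modulus
\[
\frac{|1-e^{\mathrm iD\omega}|^2}{|1-e^{\mathrm i\omega}|}\le C\,2^h\min\{2^h|\omega|,(2^h|\omega|)^{-1}\}.
\]
The squares of these minima have a sum over $h$ that is bounded uniformly in $\omega$. Parseval's identity gives (a), with the inner sum over all of $\mathbb Z$.

(b) We sum over nonempty classes only. The function $F_g$ is $LA_g2^{-g}$-smooth. Define
\[
\rho^g_t=\frac{\nabla F_g(x_t)-\nabla F_g(\hat x_t^{g+6})}{LA_g},\qquad\text{so that}\qquad
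\nabla f(x_t)-u_t=L\sum_gA_g\big(\rho_t^g-\rho^g_{t-D_g}\big).
\]
We have $\|\rho_t^g\|\le2^{-g}\|x_t-\hat x_t^{g+6}\|$, and the increments of $\rho^g$ have $\ell^2$ norm at most $4\cdot2^{-g}\sqrt X$.

For $h\ge0$ let $\Omega_h=\{\omega:\pi2^{-h-1}<|\omega|\le\pi2^{-h}\}$. Let $\rho_{g,h}$ be the $L^2(\Omega_h)$ norm of the transform of $\rho^g$. Part (a), and the bound $|1-e^{\mathrm i\omega}|\ge2^{-h}$ on $\Omega_h$, give respectively
\begin{equation}\label{eq:bands}
\sum_{g,h}\rho_{g,h}^2\le CX,\qquad\rho_{g,h}\le4\cdot2^{h-g}\sqrt X .
\end{equation}
On $\Omega_h$ we also have $|1-e^{\mathrm iD_g\omega}|\le C\min\{1,2^{g-h}\}$. Therefore
\begin{equation}\label{eq:bandsum}
\sum_t\|\nabla f(x_t)-u_t\|^2\le CL^2\sum_h\Big(\sum_g\min\{1,2^{g-h}\}A_g\rho_{g,h}\Big)^2 .
\end{equation}

Let $K_h$ be the least $K\ge0$ with $\sum_{g=h}^{h+K}A_g^2>2\tau_*^2$, or $\infty$ if there is none. Recall that $A_g\le\tau_*$. By Cauchy--Schwarz,
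\[
\Big(\sum_{g<h+K_h}\min\{1,2^{g-h}\}A_g\rho_{g,h}\Big)^2\le\Big(\frac{\tau_*^2}3+2\tau_*^2\Big)\sum_g\rho_{g,h}^2 ,
\]
and these terms sum over $h$ to at most $C\tau_*^2X$. For the remaining classes, (\ref{eq:bands}) gives
\[
\Big(\sum_{g\ge h+K_h}A_g\rho_{g,h}\Big)^2\le64\,\tau_*^2\,4^{-K_h}X .
\]

It remains to bound $\sum_h4^{-K_h}$. Fix $K\ge1$. If $K_h<2K$, then one half of the run $[h,h+2K-1]$ has length $K$ and energy above $\tau_*^2$. Values of $h$ in one residue class modulo $2K$ give disjoint runs. By (\ref{eq:taustar}), each residue class contains fewer than $4^{K-1}$ such values. Grouping the values of $h$ with $K_h\in\{2K-2,2K-1\}$, we get
\[
\sum_h4^{-K_h}\le\sum_{K\ge1}2K\cdot4^{K-1}\cdot16^{-(K-1)}<4 .
\]
Substitution in (\ref{eq:bandsum}) proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:au}]
Lemmas \ref{lem:track} and \ref{lem:forecast} hold for every $\eta$. They give the hypothesis of Lemma \ref{lem:descent} with $\Lambda=C(\tau_*+V)$, and $\Lambda\ge1$ by (\ref{eq:order}). For the bound on $\Ta$, take $T=\lceil12\Lambda L\Delta_f/\epsilon^2\rceil$ and apply Markov's inequality.
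\end{proof}

\section{Proof of Theorem \ref{thm:su}}
\begin{proof}
Let $\tilde F_g=\frac1n\sum_{i\in G_g}f_i$, which is $L2^{-g}$-smooth. Conditional on the draws made before its window is processed, $Z_t^{g,h}$ has mean
\[
M_t^{g,g}=\nabla\tilde F_g(\hat x_t^g),\qquad M^{g,h}_t=\nabla\tilde F_g(\hat x^h_t)-\nabla\tilde F_g(\hat x_t^{h+1})\quad(h<g).
\]
These means sum to $\nabla f(x_t)$. For fixed $t$, the terms $\chi_t^{g,h}Z^{g,h}_t/\alpha_{g,h}-M_t^{g,h}$ are martingale differences in the order of their draws. Hence
\[
\E\|v_t-\nabla f(x_t)\|^2=\sum_g\sum_{h\le g}\Big[(\alpha_{g,h}^{-1}-1)\,\E\|M^{g,h}_t\|^2+\alpha_{g,h}^{-1}\,\E\|Z_t^{g,h}-M_t^{g,h}\|^2\Big].
\]
The first part vanishes for $h=g$. By Lemma \ref{lem:forecast}(a), its sum over $t<T$ is at most
\[
L^2\sum_h\sum_{g>h}2^{-(g-h)/2}\,4^{-h}\sum_{t<T}\E\|\hat x_t^h-\hat x_t^{h+1}\|^2\le CL^2\,\E X .
\]
For the second part, use (\ref{eq:var}) with $m=1$ and $\ell=2^h$, together with $|G_g|\le n2^{-g}$. Its sum over $t<T$ is at most
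\[
\sum_g\sum_{h\le g}2^{3(g-h)/2}\,\frac{2^{-g}}n\,18\cdot4^hL^2\,\E X\le CL^2\,\E X\sum_{g\le\log_2n}\frac{2^g}n\le CL^2\,\E X .
\]
Lemma \ref{lem:descent} with $\Lambda=C$ now gives the rate.

At most $T2^{-h}$ windows of level $h$ start in $\{1,\dots,T-1\}$. So the expected time after the first round is at most
\[
6T\sum_g\tau^{(g)}\sum_{h\le g}\alpha_{g,h}2^{-h}\le CT\sum_g2^{-g}\tau^{(g)} .
\]
The function $\tau(u)=\tau_{\lfloor nu\rfloor+1}$ is nonincreasing on $[0,1)$, has integral $\bar\tau$, and satisfies $\tau(2^{-g-1})=\tau^{(g)}$. Integrating it over the intervals $[2^{-g-2},2^{-g-1}]$ gives $\sum_g2^{-g}\tau^{(g)}\le4\bar\tau$.

Finally, choose $T$ so that the expected squared gradient norm is at most $\epsilon^2/6$, and stop at six times the bound on the expected time. By Markov's inequality, the failure probability is at most $1/3$.
\end{proof}

\section{The Hard Instance for Theorems \ref{thm:al} and \ref{thm:sl}}
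One construction gives all the lower bounds that depend on $\epsilon$.

\paragraph{Parameters.}
Choose disjoint nonempty sets of samples, called \emph{holders}. Holder $a$ contains a fraction $\nu_a$ of the samples and has a weight $p_a>0$, where $\sum_ap_a=1$. The holders are partitioned into \emph{blocks} $b$, with weights $w_b=\sum_{a\in b}p_a$. Each holder has a length $r_a$, each block has a length $\beta_b$, and we put $\lambda_a=\sqrt{p_a}\,r_a$. For $a\in b$ we require
\begin{equation}\label{eq:adm}
\beta_b\ge1,\qquad\sqrt{w_b}\le\lambda_a\le\beta_b\le r_a,\qquad\frac{p_a}{\sqrt{w_b}\,\lambda_a}\le\nu_a .
\end{equation}
Fix also an integer $J\ge1$ and two sets of samples $E_0,E_1$, not necessarily disjoint, each of size at least $n/3$.

\paragraph{Scalar functions.}
Fix $C^\infty$ functions $\Psi,\Phi,B$ with the following properties.
\begin{itemize}
\item $\Psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
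\item $\Phi$ is odd, $0\le\Phi'\le1$, $\Phi'=1$ on $[-2,2]$, and $\Phi'=0$ outside $(-3,3)$.
\item $B\ge0$ vanishes outside $(-1,1)$, and $\sum_{l\in\mathbb Z}B(u-l)=1$.
\end{itemize}
Put $\Phi_+=\Phi+3\in[0,6]$ and $W(u)=\frac12\min\{u+1,0\}^2$. Then
\begin{equation}\label{eq:push}
\text{for every }u\le1,\quad\Phi'(u)=1\ \text{ or }\ W'(u)\le-1 .
\end{equation}

\paragraph{Coordinates.}
The variable $\xi$ consists of
\begin{itemize}
\item a \emph{clock} $s$ and \emph{links} $z_1,\dots,z_J$;
\item \emph{keys} $y_{b,l}$ for $0\le l\le\lceil(J+1)/\beta_b\rceil$;
\item \emph{passwords} $q_{a,k}$, for those $k\ge6$ of the form $k(a,l)=\lfloor l\beta_b/r_a\rfloor$ with $a\in b$.
\end{itemize}
Let $e_j=\Psi(z_j)$, with $e_j=1$ for $j\le0$ and $e_j=0$ for $j>J$. Let $o_{a,l}=\Psi(q_{a,k(a,l)}/\lambda_a)$ if $k(a,l)\ge6$, and $o_{a,l}=1$ otherwise. Let $I_{a,k}=\mathbb Z\cap[(k-5)r_a,(k-3)r_a]$. Since $r_a\ge1$, we have $r_a\le|I_{a,k}|\le3r_a$. For fixed $a$, each $j$ lies in at most three of these sets. Define
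\[
\mu(s)=\sum_{j\in\mathbb Z}B(s-j)e_j,\qquad
\Gamma=\Psi\Big(4\sum_{b,l}w_b\,B(s/\beta_b-l)\,\Psi\big(y_{b,l}/\sqrt{w_b}\big)\Big).
\]

\paragraph{The function.}
For a large universal constant $\kappa$, let
\begin{align*}
H^{\rm com}&=\kappa\int_0^s(1-2\mu(s'))\,ds'+\sum_{j=1}^J\big[W(z_j)-e_{j+1}\Phi_+(z_j)\big]+\frac12\sum_{b,l}\big(|y_{b,l}|-\sqrt{w_b}\big)_+^2\\
&\qquad+\kappa\sum_{a,k}p_a\Big[r_aW(q_{a,k}/\lambda_a)-\Phi_+(q_{a,k}/\lambda_a)\sum_{j\in I_{a,k}}e_j\Big],\\
H^{\rm link}_\iota&=-\Gamma\sum_{1\le j\le J,\ j\equiv\iota\ (\mathrm{mod}\ 2)}\Phi'(s-j)\,e_{j-1}\,\Phi_+(z_j)\qquad(\iota=0,1),\\
H_a^{\rm key}&=-\frac{p_a\lambda_a}{\sqrt{w_b}}\sum_lB(s/\beta_b-l)\,o_{a,l}\,\Phi(y_{b,l}/\lambda_a)\qquad(a\in b).
\end{align*}
Sample $i$ receives
\[
H_i=H^{\rm com}+\sum_{\iota:\,i\in E_\iota}\frac n{|E_\iota|}H_\iota^{\rm link}+\sum_{a:\,i\in a}\frac1{\nu_a}H_a^{\rm key}.
\]
The average of the $H_i$ is $H=H^{\rm com}+H_0^{\rm link}+H_1^{\rm link}+\sum_aH_a^{\rm key}$.

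\begin{lemma}\label{lem:hard}
Under (\ref{eq:adm}), the following hold.
\begin{itemize}
\item[\rm(a)] Every $H_i$ is $C$-smooth.
\item[\rm(b)] $H(0)-\inf H\le CJ$, and $\langle\nabla H(\xi),\xi\rangle$ is bounded below.
\item[\rm(c)] If $\|\nabla H(\xi)\|\le1/6$, then $z_J>1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The Hessian of the integral consists of a bounded diagonal and bounded entries coupling $s$ to at most two links. The second and third terms of $H^{\rm com}$ have bounded tridiagonal and diagonal Hessians, almost everywhere.

In the last term of $H^{\rm com}$, the $qq$ block is diagonal with entries at most $Cp_ar_a/\lambda_a^2=C/r_a$. The $zz$ block is diagonal with entries at most $C\sum_ap_a$. For fixed $a$, the $qz$ block has entries at most $C\sqrt{p_a}/r_a$, with at most $3r_a$ in a row and three in a column. So its norm is at most $C\sqrt{p_a}$. Different holders occupy different rows, so the whole $qz$ block has squared norm at most $C\sum_ap_a=C$.

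The argument of $\Psi$ in $\Gamma$ has a bounded gradient and Hessian. Indeed, at most two keys of a block are active. Its $y$ and $sy$ derivatives in block $b$ are at most $C\sqrt{w_b}$, its $yy$ block is diagonal and bounded, and its $s$ and $ss$ derivatives are at most $C\sum_bw_b$. Thus $H_\iota^{\rm link}$ is locally a sum of boundedly many products of factors with bounded values, gradients and Hessians.

Finally, $\beta_b\ge\lambda_a$ implies that $H_a^{\rm key}$ is $Cp_a/(\sqrt{w_b}\lambda_a)$-smooth, and this constant is at most $C\nu_a$.

(b) We have $H(0)\le0$. Since $\mu=1$ on $(-\infty,0]$ and $\mu=0$ on $[J+1,\infty)$, the integral is at least $-(J+1)$. The terms containing $\Phi_+$ sum to at least $-CJ$. Since $|\Phi(u)|\le|u|$, the key terms are at least $-\sum_{b,l}\sqrt{w_b}B(s/\beta_b-l)|y_{b,l}|$. Together with the quadratic penalty on the keys, they are at least $-C\sum_bw_b$. This bounds the gap.

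The terms with $W$ and the quadratic penalty contribute nonnegatively to $\langle\nabla H(\xi),\xi\rangle$, and $s(1-2\mu(s))\ge-(J+1)$. Every other partial derivative is bounded, and vanishes when its own coordinate is large in absolute value. So the inner product is bounded below.

(c) Suppose $\|\nabla H\|\le1/6$. Let $j^*\ge0$ be the largest index with $e_{j^*}\ge1/4$.

\emph{Links.} Every term of $H$ is nonincreasing in every $z_j$. If $j\ge1$, $e_{j+1}\ge1/4$ and $z_j\le1$, then (\ref{eq:push}) gives $\partial_{z_j}H\le-1/4$, which is impossible. By backward induction, $e_j=1$ for all $j<j^*$.

\emph{Clock.} In this paragraph the constants do not depend on $\kappa$. Apart from the quadratic penalty, the derivative of $H$ in $y_{b,l}$ is at most $C\sqrt{w_b}$ in absolute value. Hence $|y_{b,l}|\le C\sqrt{w_b}+|\partial_{y_{b,l}}H|$, and by Cauchy--Schwarz,
\[
\Big|\sum_a\partial_sH_a^{\rm key}\Big|\le C\sum_b\sqrt{w_b}\sum_{l:\,|s/\beta_b-l|<1}|y_{b,l}|\le C .
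\]
The $s$ derivatives of the link terms are also bounded, so $\kappa|1-2\mu(s)|\le C$. For large $\kappa$ this gives $\frac14\le\mu(s)\le\frac34$. It follows that $s>0$ and $|s-j^*|<1$.

\emph{Passwords.} For each block choose $l_b$ with $B(s/\beta_b-l_b)\ge1/2$. Call $a\in b$ \emph{closed} if $o_{a,l_b}<1$. In that case $k=k(a,l_b)\ge6$ and $q_{a,k}<\lambda_a$. Moreover,
\[
kr_a\le l_b\beta_b<s+r_a<j^*+1+r_a,
\]
so every $j\in I_{a,k}$ satisfies $j<j^*$ and $e_j=1$. Using (\ref{eq:push}), $p_ar_a/\lambda_a=\sqrt{p_a}$ and $p_a\le w_b$, we obtain for large $\kappa$
\[
\partial_{q_{a,k}}H\le-\kappa\sqrt{p_a}+3\|\Psi'\|_\infty\,p_a/\sqrt{w_b}\le-\sqrt{p_a}.
\]
So the closed holders have total weight at most $1/36$. Call a block \emph{good} if its closed holders have weight at most $w_b/2$. The other blocks have total weight at most $2/36$.

\emph{Keys.} Let $b$ be good and suppose $y=y_{b,l_b}\le\sqrt{w_b}$. Every term of $H$ then has nonpositive derivative in $y$. If $y\ge-2\sqrt{w_b}$, then $\Phi'(y/\lambda_a)=1$ for all $a\in b$, and the key terms give $\partial_yH\le-\sqrt{w_b}/4$. Otherwise the quadratic penalty gives $\partial_yH\le-\sqrt{w_b}$. So these blocks have total weight at most $16/36$. Therefore the blocks with $y_{b,l_b}>\sqrt{w_b}$ have total weight at least $1/2$, and $\Gamma=1$.

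If $j^*<J$, then $z_{j^*+1}<1$ and $\Phi'(s-j^*-1)=1$. The link term and (\ref{eq:push}) give $\partial_{z_{j^*+1}}H\le-1/4$, a contradiction. Thus $j^*=J$ and $z_J>1/2$.
\end{proof}

We now turn the instance into restrictions on an execution. Some coordinates will be marked as \emph{known}. The known links are $z_1,\dots,z_{j_0}$, and we call $j_0$ the \emph{frontier}. Initially the frontier is $0$ and no key is known. In a synchronous algorithm, each worker keeps its own marks during a round, and the marks are merged at the end. We say that key $(b,l)$ \emph{serves} link $j$ if $|l\beta_b-j|\le4\beta_b$. A key of block $b$ serves at most $9\beta_b$ links.

\begin{lemma}\label{lem:game}
Assume (\ref{eq:adm}), and let $J=\lfloor cL\Delta_f/\epsilon^2\rfloor\ge1$. An algorithm that succeeds within time $\mathcal T$ with probability at least $2/3$ on every instance has an execution in which the frontier reaches $J$ by time $\mathcal T$, subject to the following rules.
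\begin{itemize}
\item[\rm(R1)] Link $j$ becomes known only through the reply to a job on a sample in $E_{j\bmod2}$. When that job starts, the frontier is $j-1$, and blocks of total weight above $1/8$ have a known key that serves $j$.
\item[\rm(R2)] A key of block $b$ becomes known only through the reply to a job on a sample in some holder $a\in b$. One job gives at most three keys. They serve only links $j\le j_0+10r_a$, where $j_0$ is the frontier when the job starts.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Rotation.} Let $N$ be the dimension of $\xi$, and let $U\in\mathbb R^{d\times N}$ be uniformly random with orthonormal columns. For a large $R$, take a smooth radial map $\varphi:\mathbb R^d\to\mathbb R^d$ that is the identity on $\|x\|\le R$ and satisfies $\|\varphi\|\le2R$, $\|D\varphi\|\le1$ and $\|D^2\varphi\|\le C/R$. Put
\[
\tilde f_i(x)=H_i(U^\top\varphi(x))+\frac{C_1}2\big(\|x\|-R/2\big)_+^2,\qquad\tilde f=\frac1n\sum_i\tilde f_i .
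\]
For large $R$, Lemma \ref{lem:hard}(a) gives $\|\nabla H_i(\xi)\|\le CR$ on $\|\xi\|\le2R$. Thus we can fix a universal $C_1$ such that $\|\nabla\tilde f(x)\|>1$ whenever $\|x\|\ge R$. Each $\tilde f_i$ is then $C_2$-smooth for a universal $C_2$, and the gap of $\tilde f$ is at most $CJ$.

Suppose $\|\nabla\tilde f(x)\|\le1/13$. Then $\|x\|<R$, and $\nabla\tilde f(x)=U\nabla H(\xi)+\zeta x$ with $\xi=U^\top x$. Here $\zeta\ge0$, and $\zeta=0$ unless $\|x\|>R/2$. Taking the inner product with $x$ and using Lemma \ref{lem:hard}(b) gives $\zeta\|x\|\le1/13+O(1/R)$. So for $R$ large, independently of $d$, we have $\|\nabla H(\xi)\|\le1/6$ and hence $z_J>1/2$.

Set $f_i(x)=(L\gamma^2/C_2)\tilde f_i(x/\gamma)$ with $\gamma=13C_2\epsilon/L$. These functions satisfy Assumption \ref{ass} if the constant in $J$ is small enough. Moreover, $\|\nabla f(x)\|\le\epsilon$ is equivalent to $\|\nabla\tilde f(x/\gamma)\|\le1/13$. We work with $\tilde f_i$ from now on.

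\emph{Marking.} The clock is always known. Password $q_{a,k}$ is known once the frontier is at least $(k-5)r_a$. Consider a job $(i,x)$ that starts at frontier $j_0$, and let $s$ be the clock coordinate of $\xi=U^\top\varphi(x)$. Its reply marks the following coordinates.
\begin{itemize}
\item It marks link $j=j_0+1\le J$ if $i\in E_{j\bmod2}$, $|s-j|\le3$, and the blocks that at its start have a known key with $|s/\beta_b-l|\le1$ have total weight above $1/8$.
\item It marks key $(b,l)$ if $i\in a\in b$, $|s/\beta_b-l|\le1$ and $j_0\ge(k(a,l)-5)r_a$.
\end{itemize}
Rule (R1) holds because $\beta_b+3\le4\beta_b$. Rule (R2) holds because any link served by such a key satisfies $j\le l\beta_b+4\beta_b\le(k(a,l)+5)r_a\le j_0+10r_a$.

Let $\vartheta=\frac12\min_b\sqrt{w_b}$. Call a point \emph{regular} if every coordinate of $\xi$ that is unknown when the point is chosen has absolute value below $\vartheta$. Near a regular point, all factors $\Psi$ and all penalties belonging to unknown coordinates vanish. From the formulas, $H_i$ then depends locally only on the known coordinates and those that the job marks. In particular, $\Gamma$ vanishes locally if the weight condition above fails.

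\emph{All points are regular.} Consider a modified execution, in which each job is answered using the function $H_i$ with all coordinates set to zero except those known at its start or marked by it. In this execution, the choice of each query point and of the output depends on $U$ only through the columns known at that moment. The choice of which columns to mark also depends only on known columns. Conditional on these columns and on the algorithm's randomness, each unknown column is therefore uniform on the unit sphere of their orthogonal complement. For a synchronous algorithm, this applies to each worker with its own marks.

By Chebyshev's inequality, a given point fails to be regular with probability at most $4NR^2/(\vartheta^2(d-N))$. There are at most $n\mathcal T+1$ points. For large $d$, they are all regular with probability at least $0.9$. On that event the modified and true executions coincide, by induction on the replies. So with positive probability the output is both regular and successful. It then has $z_J>1/2\ge\vartheta$, which means that link $J$ is known.
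\end{proof}

\section{Proof of Theorem \ref{thm:al}}
\begin{proof}
Let an algorithm succeed within time $\mathcal T$. We prove the three terms separately. In the last two, we apply Lemma \ref{lem:game} with $E_0=E_1=\{1,\dots,n\}$.

\emph{The term $T_0$.} Take a worker with $m\tau=T_0$, a uniformly random sample $i^*$ of this worker, and a random sign $u$. In dimension one, let
\[
f_i(x)=\tfrac L2x^2-2n\epsilon ux\,\mathbf 1\{i=i^*\}.
\]
The gap is $2\epsilon^2/L\le\Delta_f$, and no point is $\epsilon$-stationary for both signs. If $\mathcal T\le T_0/4$, the algorithm evaluates $f_{i^*}$ with probability at most $1/4$. Its success probability is then at most $\frac14+\frac34\cdot\frac12<\frac23$.

\emph{The term $V$.} Make each sample with $m_i\tau_i\ge V/2$ a holder and a block by itself. These samples carry at least three quarters of $\sum_im_i^2\tau_i^2=n^2V^2$. Take $p_i$ proportional to $m_i^2\tau_i^2$, and set
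\[
\lambda_i=\beta_i=2m_i\tau_i/V\ge1,\qquad r_i=\lambda_i/\sqrt{p_i}.
\]
Then $\sqrt{p_i}\le\lambda_i/n$ and $\nu_i=1/n$, so (\ref{eq:adm}) holds.

Let $N_i$ be the number of completed jobs on sample $i$. Summing (R1) over the links and using (R2) gives $J/8\le27\sum_ip_i\beta_iN_i$. The product $p_i\beta_i$ is constant on the samples of a worker, and the average of $N_i$ over those samples is at most $\mathcal T/(m_i\tau_i)$. Hence
\[
\frac J8\le27\sum_ip_i\beta_i\frac{\mathcal T}{m_i\tau_i}=\frac{54\,\mathcal T}V .
\]

\emph{The term $\tau_*$.} Take $K$ and $4^{K-1}$ runs that attain (\ref{eq:taustar}). Since $A_g\le\tau_*$, we may shorten each run until its energy lies in $[\tau_*^2,2\tau_*^2]$. Class $g$ contains a fraction $\nu_g=A_g2^{-g}$ of the samples. Discard the classes with $A_g2^g<\tau_*^2/2$. They satisfy $A_g^2\le\nu_g\tau_*^2/2$, so the remaining energy $Q_b$ of each run $b$ lies in $[\tau_*^2/2,2\tau_*^2]$.

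The remaining classes in the runs are the holders, and the runs are the blocks. Set
\[
w_b=4^{-(K-1)},\qquad p_g=\frac{w_bA_g^2}{Q_b},\qquad r_g=\frac{4\cdot2^g}{\tau_*},\qquad\beta_b=\min_{g\in b}r_g .
\]
To verify (\ref{eq:adm}), note that
\[
r_g\ge\frac{\lambda_g}{\sqrt{w_b}}=\frac{4A_g2^g}{\tau_*\sqrt{Q_b}}\ge1,\qquad
\lambda_g\le2^{-(K-1)}r_g\le\beta_b,\qquad
\frac{p_g}{\sqrt{w_b}\,\lambda_g}=\frac{\tau_*\nu_g}{4\sqrt{Q_b}}\le\nu_g .
\]
The middle inequality uses that a run has length at most $K$.

We show by induction that the frontier reaches $j$ no earlier than time $\tau_*j/40$. By (R1), a key serving link $j$ is known before that link. By (R2), this key came from a job on some class $g$, started at a frontier $j_0$ with $j-10r_g\le j_0<j$. That job lasted at least $2^g=\tau_*r_g/4$ ticks. So the time is at least
\[
\frac{\tau_*j_0}{40}+\frac{\tau_*r_g}4\ge\frac{\tau_*j}{40}.
\]
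Thus $\mathcal T\ge\tau_*J/40$. Since $J\ge cL\Delta_f/\epsilon^2$, the three bounds prove the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:sl}}
\begin{proof}
The term $T_0$ follows from $\Ts\ge\Ta$. Split the workers into two teams, each owning at least $n/3$ samples. This is possible: take one worker with at least $n/3$ samples if there is one, and otherwise add workers until their total reaches $n/3$. Let $E_0$ and $E_1$ be the samples of the two teams.

Make every nonempty class a holder and a block by itself. With $\nu_g=A_g2^{-g}$, set
\[
p_g=\frac{A_g}{\sum_hA_h},\qquad r_g=\beta_g=\frac1{\nu_g}\ge1 .
\]
Then (\ref{eq:adm}) holds, and Lemma \ref{lem:game} applies.

Consider a round that starts at frontier $j_0$. By (R1), a worker can mark links of only one parity, so its frontier stays at most $j_0+1$ during the round. By (R2), the keys of class $g$ found in this round serve only links up to $j_0+1+10r_g$. At most $11r_g$ of these links were unknown at the start of the round. Also, such keys can be found only if the round has length at least $2^g$.

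Let $N_g$ be the number of rounds of length at least $2^g$. A round of length $\ell$ contributes less than $2\ell$ to $\sum_g2^gN_g$, so this sum is at most $2\mathcal T$. Summing (R1) over the links gives
\[
\frac J8\le11\sum_gp_gr_gN_g=\frac{11\sum_g2^gN_g}{\sum_gA_g}\le\frac{44\,\mathcal T}{\bar\tau},
\]
where the last step uses (\ref{eq:order}).
\end{proof}

\section{Proof of Corollary \ref{cor}}
\begin{proof}
A nonempty class satisfies $2^g\le nA_\infty$. When all $m_i=1$, this gives
\[
V^2\le\frac4n\sum_g2^gA_g\le8A_\infty^2\le8\tau_*^2 .
\]
The two formulas now follow from Theorems \ref{thm:au}--\ref{thm:sl}.

Since $A_g\le2^g$, the classes with $2^g\le A_\infty$ have $\sum A_g\le2A_\infty$ and $\sum A_g^2\le\frac43A_\infty^2$. All other nonempty classes lie in $\mathcal G=\{g:A_\infty<2^g\le nA_\infty\}$, a run of length at most $M=1+\log_2n$.

If $\tau_*^2>2A_\infty^2$, then every run attaining (\ref{eq:taustar}) meets $\mathcal G$. Hence $4^{K-1}\le M$ and $\tau_*^2\le KA_\infty^2$. In either case, $\tau_*\le CA_\infty\sqrt{\log\log n}$.

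Next take $K=\lceil\frac14\log_2M\rceil$, so that $4^{K-1}\le\sqrt M$. Cut $\mathcal G$ into at most $\lceil M/K\rceil$ runs of length at most $K$. Fewer than $4^{K-1}$ of them have energy above $\tau_*^2$. We use $A_g\le\tau_*$ on those runs and Cauchy--Schwarz on the others:
\[
\sum_gA_g\le\Big(2+K\sqrt M+\lceil M/K\rceil\sqrt K\Big)\tau_*\le\frac{C\log n}{\sqrt{\log\log n}}\,\tau_* .
\]
Together with (\ref{eq:order}), this bounds $\Ts/\Ta$.

Finally let $\tau_i=\lfloor n/i\rfloor$. Then $S_g=\{i:n2^{-g-1}<i\le n2^{-g}\}$, so $\frac14\le A_g\le1$ for $0\le g\le\log_2n$, and $A_g=0$ otherwise. Thus $\bar\tau=\Theta(\log n)$. The largest $K$ with $K4^{K-1}\le\log_2n$ gives $\tau_*^2\ge K/16\ge c\log\log n$, which matches the upper bound above. If $L\Delta_f/\epsilon^2\ge n=\tau_{\max}$, the terms $\tau_{\max}$ are absorbed, and $\Ts/\Ta=\Theta(\bar\tau/\tau_*)=\Theta(\log n/\sqrt{\log\log n})$.
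\end{proof}

\end{document}
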